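# Identification Is Enough: Efficient Transport of Treatment Effects Across Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial measures a treatment effect at one time. If mean outcomes have low rank in time, other trials can carry that effect to a new time. Parikh et al. (2026) gave root-$n$ normal estimators of this transported average treatment effect (TATE), assuming a known rank $R$ and $R$ well-conditioned anchors run at both source and target times. We show that identification can replace these conditions. For any finite collection of trials we construct one estimator, which is not told the rank, that is root-$n$ normal at every law where the TATE is identified. When conditional variances are bounded above and below, it attains the semiparametric efficiency bound wherever a regular estimator exists, including at singular laws. We characterize the laws that admit a regular estimator, show that they cover almost every identified parameter value, and compute the bound. It can be smaller than the variance previously reported as the bound by an arbitrarily large factor. With known randomization probabilities, no smoothness or nuisance rate is needed.

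## 1 Introduction

An organization that runs many experiments rarely has the comparison it needs at the time it needs it. Parikh, Levin-Konigsberg, Perrault-Joncas and Volfovsky (2026) address this with a separable model, in which each conditional mean outcome is the inner product of a treatment loading and a temporal factor of dimension $R$.

Their main theorem (their Theorem 2) states that certain plug-in estimators of the TATE are asymptotically normal, doubly robust and efficient. It requires that $R$ be known, that $R$ anchor pairs or arms be run at $R$ source times and at the target time, and that the matrix of mean anchor loadings be nonsingular.

Many archives identify the TATE without this layout. Even in this layout, the plug-in estimators use only marginal means, whereas separability holds at every covariate value. Their variance is the efficiency bound for the plug-in functional when separability is not imposed. It is generally not the bound in the separable model.

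The obstacle to a general theorem is that the model is singular. The TATE can be identified while the factors are not, and the scores at a law need not form a linear space. The usual efficiency calculation can then return a value that no regular estimator attains (Section 5). Our approach rests on the fact that identification and the first-order geometry of the model depend only on a finite-dimensional summary of the law. This dependence is semialgebraic, so the summaries fall into finitely many smooth pieces, and the correct piece can be learned from data.

**Contributions.** Our main result is Theorem 2.

1. One doubly robust estimator is root-$n$ normal whenever the TATE is identified, for any design and unknown rank. Identification is necessary even for consistency.
2. We give a necessary and sufficient condition for a regular estimator to exist. Under that condition we compute the efficiency bound, and the same estimator attains it.
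3. The condition holds at almost every identified parameter value (Proposition 2). For a class that includes the anchor layout, the estimator needs only linear algebra (Proposition 3).
4. The condition holds whenever the identification assumptions of Parikh et al. do, and we quantify the gain over their estimators (Corollary 1).

Related work is discussed in Appendix A. Proofs are in Appendices B and C.

## 2 Setup and Assumptions

**Notation.** Let $\mathcal A$ and $\mathcal T$ be finite sets of treatments and times. A time is an (administration, measurement) pair, or a measurement time alone if the measurement-time restriction of Parikh et al. is adopted. Number the arms of all trials $j=1,\dots,d$, where arm $j$ gives treatment $a_j$ at time $t_j$. Let $T_a$ be the set of times at which $a$ is run.

We observe $n$ i.i.d. copies of $(X,J,Y)\sim P$, with covariates $X\in\mathbb R^p$, arm $J$ and outcome $Y$. Put
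$$q_j(x)=P(J=j\mid X=x),\qquad \mu_j(x)=\mathbb E[Y\mid X=x,J=j],\qquad \sigma_j^2(x)=\operatorname{Var}(Y\mid X=x,J=j).$$
The vector $Z$ of doubly robust scores has coordinates
$$Z_j=\mu_j(X)+\xi_j,\qquad \xi_j=\mathbf 1[J=j]\,\{Y-\mu_j(X)\}/q_j(X).$$
Thus $\mathbb E[\xi\xi^\top\mid X]=\Sigma(X):=\operatorname{diag}(\sigma_j^2/q_j)$. We write $\|\cdot\|_r$ for the $L_r(P)$ norm, $A^+$ for the pseudoinverse, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. All projectors are orthogonal.

**Standard assumptions.** As in Parikh et al., we maintain random assignment, SUTVA, exogenous trial timing and a common covariate distribution across trials. We also keep their overlap and moment conditions.

**Assumption 1 (Regularity).** The functions $q_j$ are bounded away from zero, and $\mathbb EY^4<\infty$.

**Assumption 2 (Separability).** For some $R\ge1$, the mean potential outcome of treatment $a$ at time $t$, given $X$ and trial membership, is $\theta_a(X)^\top\Lambda_t$. Here $\theta_a(X)\in\mathbb R^R$ is integrable and $\Lambda_t\in\mathbb R^R$.

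**Target estimand.** Fix $a^\star\ne b^\star$ and a time $t^\star$. With $\bar\theta=\mathbb E\theta(X)$, the TATE is
$$\psi=(\bar\theta_{a^\star}-\bar\theta_{b^\star})^\top\Lambda_{t^\star}.$$
We suppose that at least one of $a^\star,b^\star$ is not run at $t^\star$, since otherwise nothing needs transporting. This is used only to learn $R$.

Regard $\Lambda$ as a $|\mathcal T|\times R$ matrix. For $\vartheta=(\vartheta_a)_{a\in\mathcal A}$ define
$$D_\Lambda\vartheta=(\vartheta_{a_j}^\top\Lambda_{t_j})_{j\le d},\qquad c_\Lambda^\top\vartheta=(\vartheta_{a^\star}-\vartheta_{b^\star})^\top\Lambda_{t^\star}.$$
A pair $(P,\psi)$ is *compatible* at rank $R$ if $\mu=D_\Lambda\theta$ almost surely and $\psi=c_\Lambda^\top\bar\theta$ for some $(\theta,\Lambda)$. The TATE is *identified* at $P$ if exactly one $\psi$ is compatible with $P$. We use the subspaces
$$L_\Lambda=\operatorname{range}D_\Lambda,\qquad \bar L_\Lambda=\{(D_\Lambda\vartheta,\ c_\Lambda^\top\vartheta):\vartheta\},$$
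which depend on $\Lambda$ only through its column space.

## 3 Identification

Let $U$ be the smallest subspace of $\mathbb R^d$ that contains $\mu(X)$ almost surely. Equivalently, $U=\{\mathbb E[\mu(X)f(X)]:f\text{ bounded}\}$. Let $\Pi$ be the projector onto $U$ and let $m=\mathbb E\mu(X)$. We call $g=(\Pi,m)$ the *summary* of $P$. For any projector $\Pi$ and any $m$ in its range, put
$$\Psi_R(g)=\{\psi:\ \operatorname{range}\Pi\subseteq L_\Lambda\text{ and }(m,\psi)\in\bar L_\Lambda\text{ for some }\Lambda\in\mathbb R^{|\mathcal T|\times R}\}.$$

**Theorem 1 (Reduction to the summary).** The pair $(P,\psi)$ is compatible at rank $R$ if and only if $\psi\in\Psi_R(g)$. If $\Psi_R(g)$ is a single point, then $R$ is the least positive rank at which it is nonempty, and $R\le|\mathcal T|$.

Let $\mathcal G$ be the set of summaries for which some $\Psi_R(g)$ is a single point. By Theorem 1, each $g\in\mathcal G$ determines both the rank $R(g)$ and the TATE $F(g)$.

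**A linear criterion.** Identification can often be checked by linear algebra. Suppose every treatment in a set $A$ is run at every time in a set $T$. Let $U_{A,T}\subseteq\mathbb R^T$ be the smallest subspace containing $(\mu_{a,t}(X))_{t\in T}$ almost surely for all $a\in A$. Call the block $A\times T$ *saturated* if $\dim U_{A,T}=R$. Given a list of saturated blocks, let
$$\mathcal Y=\{y\in\mathbb R^{\mathcal T}:\ y_T\in U_{A,T}\text{ for every listed block}\}.$$
This construction follows Pimentel-Alarcón et al. (2015) and Lei and Ross (2026).

**Proposition 1 (Linear criterion).** The TATE is identified if, for both $a=a^\star$ and $a=b^\star$, every $y\in\mathcal Y$ that vanishes on $T_a$ also vanishes at $t^\star$. This condition is also necessary when all of the following hold:

- $\dim U_{\{a\},T_a}=\min(R,|T_a|)$ for every $a$;
- every block $\{a\}\times T_a$ with $|T_a|\ge R$ is listed;
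- $\bar\theta_{a^\star}$ and $\bar\theta_{b^\star}$ are nonzero and distinct.

In particular, one anchor can suffice for any $R$. It is enough that it be run at $t^\star$ and at $R$ times shared with the target pair, with linearly independent regression functions at those $R$ times. The requirement of $R$ anchors in Appendix H of Parikh et al. therefore applies only to marginal means.

## 4 Estimation and Inference

**Regular estimators.** Fix a law $P$ at which $\psi$ is identified. A *path* is a family $(P_\epsilon,\psi_\epsilon)$, indexed by small $\epsilon>0$, of pairs compatible at rank $R$. We require that the laws have the same $q$, that $\sup_\epsilon\mathbb E_\epsilon Y^2<\infty$, and that $P_\epsilon$ be differentiable in quadratic mean at $P_0=P$, with score $s$. We do not require $P_\epsilon$ to identify $\psi_\epsilon$.

An estimator $\check\psi_n$ is *regular* at $P$ if $\sqrt n(\check\psi_n-\psi_{1/\sqrt n})$ has a limit law under $P^n_{1/\sqrt n}$, and this law is the same for all paths.

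**Local perturbations.** Let $g\in\mathcal G$, $R=R(g)$ and $\psi=F(g)$. Consider a $d\times d$ matrix $\Delta=\Delta\Pi$, a vector $v\in\mathbb R^d$ and a number $\delta$. The triple $(\Delta,v,\delta)$ is *$\epsilon$-feasible* if some $\Lambda\in\mathbb R^{|\mathcal T|\times R}$ satisfies
$$\operatorname{range}(\Pi+\epsilon\Delta)\subseteq L_\Lambda,\qquad v\in L_\Lambda,\qquad \big(m+\epsilon(\Delta m+v),\ \psi+\epsilon\delta\big)\in\bar L_\Lambda. \tag{1}$$
Such a triple describes the perturbation $\mu+\epsilon(\Delta\mu+vf)$, where $\mathbb Ef(X)=1$, and the resulting change in the TATE. If the first two conditions hold, the third holds for some $\delta$.

Let $\mathcal C(g)$ be the set of limits of $\epsilon_k$-feasible triples along sequences $\epsilon_k\downarrow0$, allowing $\delta=\pm\infty$. Define:

- $Q$, the projector onto the vectors orthogonal to every $v$ occurring in $\mathcal C(g)$;
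- $\mathcal D$, the span of the matrices $Q\Delta$ with $\Delta$ occurring in $\mathcal C(g)$;
- $\mathcal P$, the projector onto $\mathcal D$.

Every $v\in U$ occurs, with $\Delta=0$, so $Q\Pi=0$.

Call $g$ *differentiable* if there are a vector $\ell$ and a matrix $N=QN$ with
$$\delta=\ell^\top(\Delta m+v)+\langle N,\Delta\rangle\qquad\text{for all }(\Delta,v,\delta)\in\mathcal C(g). \tag{2}$$
Replacing $(\ell,N)$ by $((I-Q)\ell,\ \mathcal P(N+Q\ell m^\top))$ preserves (2). We always make this normalization, so that
$$Q\Pi=0,\qquad Q\ell=0,\qquad N\in\mathcal D\subseteq\{QM\Pi:M\in\mathbb R^{d\times d}\}. \tag{3}$$

**Weighted scores.** For $w\in L_2(P_X)^d$ put $\phi_w=w(X)^\top Z-\mathbb E[w^\top\mu]$. Let $\mathcal W$ be the set of $w$ such that, for each $(\Delta,v,\delta)\in\mathcal C(g)$,
$$\mathbb E[w^\top\Delta\mu]+w(X)^\top v=\delta\quad\text{almost surely.} \tag{4}$$
Let $\Omega(x)$ be a diagonal working variance with entries bounded away from $0$ and $\infty$. Given any $(Q,\mathcal D,\ell,N)$ satisfying (3), define
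$$H=(Q\Omega Q)^+,\qquad \mathcal I\Gamma=\mathcal P\,\mathbb E[H\Gamma\mu\mu^\top]\ \ (\Gamma\in\mathcal D),\qquad B=N+\mathcal P\,\mathbb E[H\Omega\ell\mu^\top],$$
$$w_\Omega=\ell+H\{(\mathcal I^{-1}B)\mu-\Omega\ell\}. \tag{5}$$

**Lemma 1 (Weights).**

(i) Under (3), $\mathcal I$ is invertible on $\mathcal D$, and $w_\Omega$ solves
$$(I-Q)w(X)=\ell,\qquad \mathcal P\,\mathbb E[w\mu^\top]=N. \tag{6}$$
Every solution of (6) satisfies $\phi_w=\ell^\top(\mu-m)+w^\top\xi$ and
$$\mathbb E[w^\top\Omega w]=\mathbb E[\ell^\top(\Omega-\Omega H\Omega)\ell]+\langle B,\mathcal I^{-1}B\rangle+\mathbb E[(w-w_\Omega)^\top\Omega(w-w_\Omega)].$$

(ii) The set $\mathcal W$ is nonempty if and only if $g$ is differentiable. In that case the normalized pair $(\ell,N)$ is unique, and $\mathcal W$ is the solution set of (6).

**Lemma 2 (Stratification).** There are a partition of $\mathcal G$ into finitely many manifolds, called strata, and an assignment of a quadruple $(Q,\mathcal D,\ell,N)$ satisfying (3) to each $g\in\mathcal G$. Both depend only on the design and the target, and they have the following properties.

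(i) If $g$ lies in the closure of a stratum other than its own, that stratum has larger dimension.

(ii) On each stratum, $(F,Q,\mathcal P,\ell,N)$ is continuous, and either all summaries are differentiable or none is. At differentiable summaries the quadruple is the one defined above.

(iii) Let $N'=QN'\Pi$ satisfy $\mathcal PN'=N$. As $g'=(\Pi',m')\to g$ within the stratum of $g$,
$$F(g')-F(g)=\ell^\top(m'-m)+\langle N',\Pi'-\Pi\rangle+o(|g'-g|). \tag{7}$$

**The estimator.** Split the sample into three folds of nearly equal size, with empirical means $\mathbb P_1,\mathbb P_2,\mathbb P_3$. Put $\eta_n=1/\log n$.

1. On fold 1, fit $\hat\mu$, $\hat q$ and a diagonal $\hat\Sigma$. Let $\hat Z$ be $Z$ with $(\hat\mu,\hat q)$ substituted.
2. On fold 2, of size $n_2$, compute
$$\hat m=\mathbb P_2\hat Z,\qquad \hat K=n_2^{-2}\sum_{i,i'}\hat Z_i\hat Z_{i'}^\top e^{-|X_i-X_{i'}|^2/2}.$$
Let $\hat\Pi$ project onto the eigenvectors of $\hat K$ with eigenvalue above $\eta_n$, and put $\hat g=(\hat\Pi,\hat m)$.
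3. Among the strata within distance $\eta_n$ of $\hat g$, take the first of least dimension. If there is none, output $0$. From a fixed countable dense subset of that stratum, take the first point $\tilde g=(\tilde\Pi,\tilde m)$ whose distance to $\hat g$ is within $1/n$ of the infimum. Mark its quadruple with tildes.
4. Compute $\hat w$ from (5), using this quadruple and putting $\hat\mu$, $\hat\Sigma$, $\mathbb P_2$ and $(\hat{\mathcal I}+\eta_n)^{-1}$ in place of $\mu$, $\Omega$, $\mathbb E$ and $\mathcal I^{-1}$.
5. Output $F(\tilde g)-\tilde\ell^\top\tilde m+\mathbb P_3[\hat w^\top\hat Z]$.

Let $\hat\psi$ be the average output over the three cyclic orderings of the folds. Let $\hat V$ be the average of the three evaluation-fold sample variances of $\hat w^\top\hat Z$.

Throughout, the entries of $\hat q$ and the diagonal of $\hat\Sigma$ lie in a fixed compact subinterval of $(0,\infty)$, and $\|\hat\mu\|_4=O_p(1)$. Write $\rho_n=\|\hat\mu-\mu\|_4\|\hat q-q\|_2$.

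**Assumption 3 (Nuisance estimation).** For some nonrandom $\Omega$,
$$\|\hat\mu-\mu\|_4+\|\hat q-q\|_2+\|\hat\Sigma-\Omega\|_2=o_p(1),\qquad \rho_n=o_p(n^{-1/2}).$$

With known randomization probabilities, this can be arranged at every law satisfying Assumption 1. Only the trial shares in $q$ need estimating, so $\|\hat q-q\|_2=O_p(n^{-1/2})$. Nearest-neighbor regression with $k\to\infty$ and $k/n\to0$ is $L_r$-consistent whenever the response has a finite $r$th moment, $r\ge1$ (Stone, 1977). Apply it to $Y$ and $Y^2$ in each arm and clip the resulting $\hat\Sigma$. Then $\Omega=\Sigma$ whenever the clipping interval contains the diagonal entries of $\Sigma$.

**Theorem 2 (Asymptotic properties).** Suppose Assumptions 1 and 2 hold and the TATE is identified at $P$.

**(a) Normality.** Under Assumption 3, $\hat\psi$ is asymptotically linear with influence function $\phi_{w_\Omega}$. Hence $\sqrt n(\hat\psi-\psi)\to_d\mathcal N(0,V)$ with $V=\mathbb E\phi_{w_\Omega}^2$. Moreover $\hat V\to_pV$.

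**(b) Double robustness.** Without Assumption 3, $\hat\psi$ is consistent if $\rho_n=o_p(1/\log n)$. It suffices that one of $\hat\mu$ and $\hat q$ converge to the truth faster than $1/\log n$.

**(c) Efficiency.** Suppose the $\sigma_j^2$ are bounded away from $0$ and $\infty$. A regular estimator exists at $P$ if and only if $g$ is differentiable. In that case $\phi_{w_\Sigma}$ is the efficient influence function, and the limit law of every regular estimator has variance at least
$$V^\star=\operatorname{Var}\{\ell^\top\mu(X)\}+\mathbb E[\ell^\top(\Sigma-\Sigma H\Sigma)\ell]+\langle B,\mathcal I^{-1}B\rangle, \tag{8}$$
where $H,\mathcal I,B$ are evaluated at $\Omega=\Sigma$. Under Assumption 3, $\hat\psi$ is then regular, and $V=V^\star$ if $\Omega=\Sigma$.

Identification does not always imply differentiability. Take $R=1$ and a single trial of $a^\star$ against $b^\star$, at a time other than $t^\star$, with $\mu\equiv(1,1)^\top$. Then $\psi=0$ is identified, but $v=(1,0)^\top$ occurs with $\Delta=0$ and every $\delta$. Such cases are exceptional in the following sense.

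**Proposition 2 (Differentiability is generic).** Fix the design, the rank, and orthonormal functions $f=(f_1,\dots,f_k)^\top$ in $L_2(P_X)$ with $f_1=1$. Let $\theta(x)=\Theta f(x)$. For Lebesgue-almost every $(\Lambda,\Theta)$, if the TATE is identified then $g$ is differentiable.

**An explicit case.** Write $D=D_\Lambda$ and $c=c_\Lambda$, and let $\Lambda_T$ denote the rows of $\Lambda$ in $T$.

**Proposition 3 (Estimation by linear algebra).** Suppose a nonempty list of saturated blocks gives $\dim\mathcal Y=R$. Suppose also that $\operatorname{rank}\Lambda_{T_a}=\min(R,|T_a|)$ for every $a$, and that $|T_{a^\star}|,|T_{b^\star}|\ge R$. Then the TATE is identified and $g$ is differentiable.

Put $\theta=D^+\mu$, and let $\dot\Lambda$ range over $\mathbb R^{|\mathcal T|\times R}$. Then $\mathcal W$ consists of the $w$ with
$$D^\top w(X)=c,\qquad \mathbb E[w^\top D_{\dot\Lambda}\theta]=c_{\dot\Lambda}^\top\bar\theta\quad\text{for all }\dot\Lambda. \tag{9}$$
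Further, $Q=I-DD^+$, $\ell=D^{+\top}c$ and $\mathcal D=\{QD_{\dot\Lambda}D^+\Pi\}$. The matrix $N\in\mathcal D$ is determined by
$$\langle N,D_{\dot\Lambda}D^+\Pi\rangle=(c_{\dot\Lambda}-D_{\dot\Lambda}^\top\ell)^\top\bar\theta\quad\text{for all }\dot\Lambda.$$
Given $R$ and the list, Step 3 can be replaced by the eigendecompositions of Appendix C.5, and Theorem 2 still holds.

## 5 Comparison with the Anchor Estimators

Let $V_{\rm anc}$ be the asymptotic variance of any of the estimators $\hat\psi_1,\hat\psi_2,\hat\psi_2^*$ of Parikh et al.

**Corollary 1 (Gain over the anchor estimators).** Suppose Assumptions 1 and 2 and the variance bounds of Theorem 2(c) hold.

(i) Under the identification assumptions for an anchor estimator, $g$ is differentiable and that estimator has influence function $\phi_w$ for a constant $w\in\mathcal W$. Hence
$$V_{\rm anc}-V^\star=\mathbb E[(w-w_\Sigma)^\top\Sigma(w-w_\Sigma)]\ge0,$$
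with strict inequality whenever $w_\Sigma$ is not constant.

(ii) Suppose the design consists of $a^\star,b^\star$ at times $s_1,\dots,s_R$, and other treatments $a\in\mathcal A_0$ at these times and at $t^\star$, with one arm for each combination. Put $\theta_a=(\mu_{a,s_r})_{r\le R}$, and assume $\sum_{a\in\mathcal A_0}\mathbb E[\theta_a\theta_a^\top]$ is nonsingular. Write $\Lambda_{t^\star}=\sum_r\beta_r\Lambda_{s_r}$ and
$$\tau=\bar\theta_{a^\star}-\bar\theta_{b^\star},\qquad \omega_a=\Sigma_{a,t^\star}+\sum_r\beta_r^2\Sigma_{a,s_r},\qquad M=\sum_{a\in\mathcal A_0}\mathbb E\big[\theta_a\theta_a^\top/\omega_a\big],$$
where $\Sigma_{a,t}$ is the diagonal entry for that arm. Then
$$V^\star=\operatorname{Var}\Big\{\sum_r\beta_r(Z_{a^\star,s_r}-Z_{b^\star,s_r})\Big\}+\tau^\top M^{-1}\tau .$$

**The gain is unbounded.** In (ii), take $R=1$, $\Lambda\equiv1$, two anchors, six equally likely arms and unit noise variance. Let $X$ be a uniform random sign, let $\theta_{a^\star}=1$ and $\theta_{b^\star}=0$, and give the anchors loadings $X+\kappa$ and $X-\kappa$. Then
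$$V^\star=12+\frac6{1+\kappa^2},\qquad V_{\rm anc}\ge12+\frac6{\kappa^2}.$$
The second bound holds because constant weights $h_1,h_2$ on the target-time anchor arms must satisfy $\kappa(h_1-h_2)=1$, and they add $12(h_1^2+h_2^2)$ to the variance. At $\kappa=0$ the anchor functionals are undefined, while $\hat\psi$ is regular with variance $18$.

**Singular laws change the bound.** In (ii), take $R=2$, $\Lambda_{s_r}=e_r$ and $\Sigma$ a constant multiple of the identity. Add a trial of $a^\star$ against a new treatment at a new time $u$. Let $\theta_{a^\star}=f(X)\vartheta$, with $f$ nonconstant and $\vartheta\neq0$. The data determine $\Lambda_u$ only through $\Lambda_u^\top\vartheta$.

Apply (4) with $\Delta=0$ at two different choices of $\Lambda_u$. It shows that every $w\in\mathcal W$ puts weights $(\beta,0)$ on the three arms of $a^\star$.

The classical constraints (9), taken at the true $(\theta,\Lambda)$ alone, also allow $(\beta,0)+h(X)(-\Lambda_u,1)$ whenever $\mathbb E[hf]=0$. If $\Lambda_u^\top\beta\ne0$, a small such $h$ with $\mathbb Eh$ of the right sign lowers the variance. The classical calculation therefore returns a number below $V^\star$. This can happen even when the assumptions of Parikh et al. hold.

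## 6 Discussion and Conclusion

In the separable model, identification of the TATE suffices for root-$n$ estimation, and the existence of a regular estimator suffices for efficient estimation. Neither hypothesis can be dropped. The rank need not be known, because identification forces it to be the least rank that fits.

**Scope and limitations.** Like the theorem it strengthens, Theorem 2 is pointwise in $P$ and keeps the design fixed. At nondifferentiable laws $V$ may be zero, and we do not claim uniformly valid intervals. The selected stratum reports, with probability tending to one, whether the law is of this kind.

Part (c) uses variance bounds that Parikh et al. do not impose, and its lower bound concerns regular estimators. When $q$ must be modeled, our product rate uses the $L_4$ error of $\hat\mu$ where theirs uses $L_2$. Outside Proposition 3, the stratification may be very expensive to compute. We report no simulations and do not treat violations of separability.

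## Appendix A. Related Work

**Temporal transport and factor models.** The model and estimand are those of Parikh et al. (2026). The closest work on general observation patterns is Lei and Ross (2026). They obtain asymptotically normal estimators of counterfactual means in short panels, with known rank and a sufficient overlap condition. The spectral map in Appendix C.5 is their aggregated projection matrix, applied to regression functions.

Pimentel-Alarcón, Boston and Nowak (2015) characterize when coordinate projections determine a generic subspace. Király and Tomioka (2012) study matrix completion algebraically. Callaway and Karami (2023) use covariates to identify factor models for treatment effects.

**Semiparametric estimation.** In the smooth case, (9) is an instance of the calculation of Chamberlain (1992), and Corollary 1(ii) is an optimal-instrument formula in the sense of Chamberlain (1987). Li (2024) treats general restrictions on outcome means when their tangent space is linear. We do not claim these calculations as new. Our contribution is to cover every identified law, to decide where regular estimation is possible, and to attain the bound there with one estimator.

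We use doubly robust scores (Robins et al., 1994) and sample-split one-step estimation (Schick, 1986; Chernozhukov et al., 2018). That regularity forces differentiability goes back to van der Vaart (1991), and our argument resembles that of Hirano and Porter (2012). The matrix $\hat K$ uses the Fourier device of Bierens (1982).

**Singular models.** Geiger et al. (2001) and Drton (2009) use stratifications and tangent cones to study parametric models. Step 3 is a Hodges-type selection rule, whose nonuniformity is discussed by Leeb and Pötscher (2005).

## Appendix B. Proofs for Identification Results

**Proof of Theorem 1.** If $\mu=D_\Lambda\theta$ and $\psi=c_\Lambda^\top\bar\theta$, then $U\subseteq L_\Lambda$ and $(m,\psi)\in\bar L_\Lambda$. Conversely, suppose $U\subseteq L_\Lambda$ and $(m,\psi)=(D_\Lambda\vartheta,c_\Lambda^\top\vartheta)$. Then $\theta(x)=\vartheta+D_\Lambda^+(\mu(x)-m)$ is a representation.

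Next suppose $\Psi_{R'}(g)\ne\emptyset$ for some $R'<R$. Take a target treatment that is not run at $t^\star$. Add a factor equal to the indicator of $t^\star$, with an arbitrary constant loading on that treatment and zero loading on the others. This leaves $\mu$ unchanged and shifts $\psi$ arbitrarily, so $\Psi_R(g)=\mathbb R$. Finally, only the column space of $\Lambda$ matters, so the least rank is at most $|\mathcal T|$. ∎

**Proof of Proposition 1.** For any representation and any saturated block, $U_{A,T}\subseteq\operatorname{col}\Lambda_T$, with equality by dimension. Hence $\operatorname{col}\Lambda\subseteq\mathcal Y$. For two representations, $\Lambda\bar\theta_a-\Lambda'\bar\theta_a'$ lies in $\mathcal Y$ and vanishes on $T_a$. This proves sufficiency.

For necessity, suppose by symmetry that $y\in\mathcal Y$ vanishes on $T_{a^\star}$ and has $y_{t^\star}=1$. The first two hypotheses give $y_{T_a}\in U_{\{a\},T_a}$ for every $a$. So $y_{T_a}=\Lambda_{T_a}z_a$ for some $z_a$, and we take $z_{a^\star}=0$. For small $u\in\mathbb R^R$ put
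$$\Lambda'=\Lambda+yu^\top,\qquad \theta_a'=(I+z_au^\top)^{-1}\theta_a .$$
This preserves $\mu$ and changes the TATE by
$$u^\top\bar\theta_{a^\star}-(1-\Lambda_{t^\star}^\top z_{b^\star})\,\frac{u^\top\bar\theta_{b^\star}}{1+u^\top z_{b^\star}} .$$
Suppose this vanishes for all small $u$, and clear the denominator. Since $\bar\theta_{a^\star}\ne0$, the quadratic terms force $z_{b^\star}=0$. The linear terms then force $\bar\theta_{a^\star}=\bar\theta_{b^\star}$, a contradiction. ∎

## Appendix C. Proofs for Estimation Results

### C.1 Proof of Lemma 1

(i) Let $0\ne\Gamma\in\mathcal D$. Since $\Gamma=Q\Gamma\Pi$, the vector $\Gamma\mu$ lies in the range of $Q$ and is not almost surely zero. Thus
$$\langle\Gamma,\mathcal I\Gamma\rangle=\mathbb E[(\Gamma\mu)^\top H\Gamma\mu]>0,$$
and $\mathcal I$ is invertible.

Now put $\Gamma=\mathcal I^{-1}B$. Using $H=QH$, $Q\ell=0$ and $\mathcal PM=\mathcal P(QM)$, substitution shows that $w_\Omega$ solves (6). Any solution has $w^\top\mu=\ell^\top\mu$, because $Q\mu=0$. This gives the formula for $\phi_w$.

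Since $Q\Omega H=Q$, we have $Q\Omega w_\Omega=\Gamma\mu$. For a solution $w$, the difference $w-w_\Omega$ lies in the range of $Q$, so
$$\mathbb E[(w-w_\Omega)^\top\Omega w_\Omega]=\langle\mathbb E[(w-w_\Omega)\mu^\top],\Gamma\rangle=0 .$$
Finally, $w_\Omega=(\ell-H\Omega\ell)+H\Gamma\mu$. The two summands are pointwise $\Omega$-orthogonal, since $H\Omega H=H$. Their expected squared $\Omega$-norms are the first two terms of the stated identity.

(ii) If $(I-Q)w$ equals a constant $\ell$, then on $\mathcal C(g)$ the left side of (4) equals
$$\ell^\top(\Delta m+v)+\langle\mathcal P\,\mathbb E[w\mu^\top],\Delta\rangle .$$
If $w\in\mathcal W$, then $w^\top v$ is constant for each occurring $v$. So $(I-Q)w$ is constant and (2) holds. Conversely, under (2) every solution of (6) lies in $\mathcal W$, and (i) with $\Omega=I$ supplies one.

For uniqueness, let $(\ell_0,N_0)$ be the difference of two normalized pairs. If $(\Delta,v)$ occurs in $\mathcal C(g)$, so does $(\Delta,0)$. Subtracting the two identities gives $\ell_0^\top v=0$ for all occurring $v$, so $\ell_0=0$. Then $N_0\perp\mathcal D$, so $N_0=0$. ∎

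### C.2 Proof of Lemma 2

We use two facts from real algebraic geometry (Bochnak, Coste and Roy, 1998, Chapter 2 and §9.1; van den Dries, 1998, Chapter 7).

**(S1)** A set defined by a first-order formula in real polynomial inequalities is semialgebraic. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals. A semialgebraic set with empty interior is Lebesgue-null.

**(S2)** The domain of a semialgebraic map has a finite partition into connected semialgebraic $C^\infty$ submanifolds, on each of which the map is $C^1$. The partition can be chosen so that a piece meeting the closure of another piece has strictly smaller dimension than that piece.

*Step 1: The strata.* Only ranks up to $|\mathcal T|$ matter, so $\mathcal G$, $R(g)$ and $F(g)$ are first-order definable. So is (1). After mapping $[-\infty,\infty]$ onto $[-1,1]$ by $\delta\mapsto\delta/(1+|\delta|)$, so is $\mathcal C(g)$, jointly in $g$.

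Orthogonal complements and their projectors are definable. Hence so are $Q$, $\mathcal P$, the indicator of differentiability, and the unique pair $(\ell,N)$, which we temporarily set to zero at nondifferentiable $g$. Apply (S2) to all these maps together with $R$ and $F$. This gives (i), and the integer-valued maps are constant on each stratum.

*Step 2: Differentiable strata.* Let $g_k\to g$ in $\mathcal G$, with $R(g_k)=R(g)$ and $\epsilon_k=|g_k-g|>0$. Put
$$\Delta_k=\frac{(\Pi_k-\Pi)\Pi}{\epsilon_k},\qquad v_k=\frac{\Pi_k(m_k-m)}{\epsilon_k},\qquad \delta_k=\frac{F(g_k)-F(g)}{\epsilon_k}.$$
Then $\Pi+\epsilon_k\Delta_k=\Pi_k\Pi$ and $m+\epsilon_k(\Delta_km+v_k)=m_k$. So the triple is $\epsilon_k$-feasible, with any $\Lambda$ that represents $g_k$.

The pairs $(\Delta_k,v_k)$ are bounded, and every limit point of the triples satisfies (2). At a limit point, $\langle N',\Delta\rangle=\langle N',Q\Delta\rangle=\langle N,\Delta\rangle$. Therefore
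$$\delta_k-\ell^\top(\Delta_km+v_k)-\langle N',\Delta_k\rangle\to0 .$$
Since $N'=N'\Pi$, this is (7). The argument used only $R(g_k)=R(g)$, not membership in the stratum.

*Step 3: Other strata.* Let $(A,a)$ be the gradient of $F$ along the stratum. It is continuous, and $A$ is symmetric. Write $\Pi^\perp=I-\Pi$ and $E=\Pi'-\Pi$. From $E=\Pi E+E\Pi+E^2$ and $\Pi'm'=m'$ we obtain
$$E=\Pi^\perp E\Pi+\Pi E\Pi^\perp+O(|E|^2),\qquad \Pi^\perp(m'-m)=\Pi^\perp Em' .$$
The first-order expansion of $F$ therefore takes the form (7), with $N'=N$ and
$$\ell=\Pi a,\qquad N=\Pi^\perp(2A\Pi+am^\top). \tag{10}$$
On nondifferentiable strata we assign this pair, with $Q=\Pi^\perp$ and $\mathcal D=\{QM\Pi\}$. Then $N'=N$ is the only choice in (iii), and (3) and (ii) hold. ∎

### C.3 Proof of Theorem 2

**Proof of Part (a): Asymptotic normality.**

*Step 1: The pilot.* Put $r_n=n^{-1/2}+\rho_n$. Given fold 1,
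$$\mathbb E[\hat Z_j\mid X]-\mu_j=(\hat\mu_j-\mu_j)(1-q_j/\hat q_j). \tag{11}$$
Let $\Phi(x)$ be the unit vector $u\mapsto e^{iu^\top x}$ in $L_2$ of the standard Gaussian law on $\mathbb R^p$. Then $\hat K$ is the Gram matrix of the vectors $\mathbb P_2[\hat Z_j\Phi(X)]$. Let $K$ be the Gram matrix of the vectors $\mathbb E[\mu_j\Phi(X)]$. By uniqueness of Fourier transforms, $y^\top Ky=0$ if and only if $y^\top\mu=0$ almost surely. So $\operatorname{range}K=U$.

By (11) and Chebyshev's inequality in this Hilbert space,
$$|\hat K-K|+|\hat m-m|=O_p(r_n)=o_p(\eta_n).$$
Thresholding therefore recovers the rank of $K$ with probability tending to one. Spectral projectors are smooth where there is an eigenvalue gap, so $|\hat g-g|=O_p(r_n)$.

A stratum whose closure omits $g$ is at a fixed positive distance from $g$. By Lemma 2(i), every other competing stratum has larger dimension than that of $g$. Hence the estimator selects the stratum of $g$ with probability tending to one. It follows that $|\tilde g-g|=O_p(r_n)$ and that the quadruple at $\tilde g$ is consistent.

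*Step 2: The weights.* Write $w=w_\Omega$. The formula $H=(Q\Omega Q+I-Q)^{-1}Q$ shows that $\hat H$ is uniformly bounded and that
$$|\hat H-H|\le C(|\tilde Q-Q|+|\hat\Sigma-\Omega|).$$
The difference $\hat\Sigma-\Omega$ is bounded and tends to zero in measure, and $\hat\mu\to\mu$ in $L_4$. Markov's inequality given fold 1 and the law of large numbers show that the fold-2 averages in (5) are consistent.

Extend $\hat{\mathcal I}+\eta_n$ and $\mathcal I$ by the identity on the orthogonal complements of their domains. The first converges to the second, which is invertible. Thus $\|\hat w-w\|_4=o_p(1)$. Dominated convergence also gives $\|\hat Z-Z\|_4=o_p(1)$. By Hölder's inequality,
$$\|\hat w^\top\hat Z-w^\top Z\|_2=o_p(1). \tag{12}$$

*Step 3: The expansion.* Let $P[\cdot]$ integrate over a new observation, and put $\hat N=P[\tilde Q\hat w\mu^\top]$. We have $\hat w=\tilde\ell+\tilde Q\hat w$ and $\tilde Q\mu=\tilde Q(\Pi-\tilde\Pi)\mu$. Hence
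$$P[\hat w^\top\mu]=\tilde\ell^\top m-\langle\hat N,\tilde\Pi-\Pi\rangle .$$
The output for one ordering, minus $\psi$, therefore equals
$$(\mathbb P_3-P)[\hat w^\top\hat Z]+P[\hat w^\top(\hat Z-\mu)]+\big\{F(\tilde g)-F(g)-\tilde\ell^\top(\tilde m-m)-\langle\hat N,\tilde\Pi-\Pi\rangle\big\}. \tag{13}$$
We bound the three terms in turn.

- By (12) and the independence of fold 3, the first term is $\mathbb P_3\phi_w+o_p(n^{-1/2})$.
- By (11) and Hölder's inequality, the second is at most $C\|\hat w\|_4\rho_n=o_p(n^{-1/2})$ in absolute value.
- We have $\hat N\to_pN':=\mathbb E[Qw\mu^\top]$, where $N'=QN'\Pi$ and $\mathcal PN'=N$ by (6). So (7) makes the third term $o_p(|\tilde g-g|)=o_p(n^{-1/2})$.

Averaging over the three orderings gives asymptotic linearity. Consistency of $\hat V$ follows from (12). ∎

**Proof of Part (b): Double robustness.** Step 1 above needs only $r_n=o_p(\eta_n)$. Since $\hat{\mathcal I}$ is positive semidefinite, the ridge term gives $\|\hat w\|_4=O_p(1/\eta_n)$. Also $\|\hat Z\|_4=O_p(1)$. Thus (13) equals $F(\tilde g)-F(g)+O_p(r_n/\eta_n)$, which is $o_p(1)$. ∎

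**Proof of Part (c): Efficiency.** Call a mean-zero $\phi\in L_2(P)$ a *gradient* if $\delta=\mathbb E[\phi s]$ for every path along which $(\psi_\epsilon-\psi)/\epsilon$ has a limit $\delta\in[-\infty,\infty]$.

*Step 1: Every element of $\mathcal C(g)$ comes from a path.* Fix $(\Delta,v,\delta)\in\mathcal C(g)$ and a bounded $f$ with $\mathbb Ef=1$. Put $h=\Delta\mu+vf$. We construct a path with score $s=h^\top\Sigma^{-1}\xi$ and with $(\psi_\epsilon-\psi)/\epsilon\to\delta$.

Take a box neighborhood of the triple. The set of $\epsilon$ for which it contains an $\epsilon$-feasible triple is semialgebraic and accumulates at zero. By (S1) this set contains an interval $(0,\epsilon_0)$. Shrinking the box, we obtain $\epsilon$-feasible triples $(\Delta_\epsilon,v_\epsilon,\delta_\epsilon)\to(\Delta,v,\delta)$, defined for all small $\epsilon$. Put $h_\epsilon=\Delta_\epsilon\mu+v_\epsilon f$.

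The lower variance bound gives $s\in L_2$. Let $s_\epsilon$ be $s$ clipped at $\pm\epsilon^{-1/2}$ and then centered given $(X,J)$. Then $s_\epsilon\to s$ in $L_2$. The laws $(1+\epsilon s_\epsilon)\,dP$ have score $s$, preserve the law of $(X,J)$, and have bounded second moments.

In arm $J$, their regression function falls short of $\mu_J+\epsilon h_{\epsilon,J}$ by $\epsilon r_\epsilon$, where
$$r_\epsilon=h_{\epsilon,J}-\mathbb E[(Y-\mu_J)s_\epsilon\mid X,J].$$
Since $\mathbb E[(Y-\mu_J)s\mid X,J]=h_J$, the upper variance bound gives $\|r_\epsilon\|_2\to0$.

If $r_\epsilon\neq0$, add $\epsilon r_\epsilon/p_\epsilon$ to $Y$ on an independent event of probability $p_\epsilon=\epsilon^2\|r_\epsilon\|_2$. The added variable has second moment $\|r_\epsilon\|_2$. It moves the law by $o(\epsilon^2)$ in total variation, hence by $o(\epsilon)$ in Hellinger distance, so the score is unchanged. The resulting law has regression function exactly $\mu+\epsilon h_\epsilon$. By (1) and Theorem 1 it is compatible with $\psi+\epsilon\delta_\epsilon$.

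*Step 2: A gradient gives a weight in $\mathcal W$.* Let $\phi$ be a gradient, and put $w=\Sigma^{-1}\mathbb E[\phi\xi\mid X]\in L_2$. Step 1 gives
$$\delta=\mathbb E[w^\top\Delta\mu]+\mathbb E[f\,w^\top v]$$
for every bounded $f$ with mean one. This is (4). So $w\in\mathcal W$, and $g$ is differentiable.

Next let $f$ be bounded with mean zero, and tilt $P$ by $1+\epsilon f(X)$ with $(\theta,\Lambda)$ fixed. This path has score $f$ and derivative $\delta=\mathbb E[c_\Lambda^\top\theta f]$. The triple $(0,\mathbb E[\mu f],\delta)$ lies in $\mathcal C(g)$, so (2) gives $\mathbb E[\phi f]=\ell^\top\mathbb E[\mu f]$. Thus $\mathbb E[\phi\mid X]=\ell^\top(\mu-m)$.

It follows that $\phi_w$ is the projection of $\phi$ onto the functions of the form $h_0(X)+h(X)^\top\xi$. By Lemma 1,
$$\mathbb E\phi^2\ge\mathbb E\phi_w^2=\operatorname{Var}(\ell^\top\mu)+\mathbb E[w^\top\Sigma w]\ge V^\star .$$

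*Step 3: A regular estimator gives a gradient.* Let $\check\psi_n$ be regular, and put $\zeta_n=\sqrt n(\check\psi_n-\psi)$. Since $L_2(P)$ is separable, there is a subsequence along which, under $P$ and for every mean-zero $s\in L_2(P)$,
$$\Big(\zeta_n,\ n^{-1/2}\sum_i s(X_i,J_i,Y_i)\Big)\to_d(\zeta,\mathbb Gs).$$
Here $\mathbb G$ is an isonormal process and $\zeta$ has the limit law of the estimator.

Take a path with score $s$ and limit $\delta$, and let $t>0$. The rescaled family $(P_{t\epsilon},\psi_{t\epsilon})$ is also a path. Under $P^n_{t/\sqrt n}$ the sequence $\zeta_n$ is tight by contiguity, so regularity forces $\delta$ to be finite. Local asymptotic normality and Le Cam's third lemma (van der Vaart, 1998, Lemma 25.14 and Theorem 6.6) then give
$$\mathbb E\big[e^{iu\zeta}e^{t\mathbb Gs-t^2\|s\|_2^2/2}\big]=e^{iut\delta}\,\mathbb Ee^{iu\zeta}.$$
Differentiating at $t=0^+$ yields
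$$\mathbb E[e^{iu\zeta}\,\mathbb Gs]=iu\delta\,\mathbb Ee^{iu\zeta}.$$
Fix $u\ne0$ with $\mathbb Ee^{iu\zeta}\ne0$. Solving for $\delta$ and taking real parts exhibits $\delta$ as a bounded linear functional of $s$. So a gradient exists.

If $\zeta$ has finite variance, divide by $iu$ and let $u\to0$. This gives $\delta=\operatorname{Cov}(\zeta,\mathbb Gs)$, so some gradient has $\mathbb E\phi^2\le\operatorname{Var}\zeta$. With Step 2, this proves the necessity of differentiability and the lower bound.

*Step 4: A weight in $\mathcal W$ gives the derivative along every path.* Let $w\in\mathcal W$, and take any path, with factor matrices $\Lambda_\epsilon$. Put $Z_j^0=\mathbf 1[J=j]Y/q_j(X)$ and $h=\mathbb E[Z^0s\mid X]$. For bounded $f$, define
$$M_\epsilon(f)=\mathbb E_\epsilon[Z^0f(X)]=\mathbb E_\epsilon[\mu_\epsilon f]\in L_{\Lambda_\epsilon}.$$
Its derivative at zero is $\mathbb E[hf]$. To see this, write the difference quotient in terms of densities as
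$$\int Z^0f\,(\sqrt{p_\epsilon}+\sqrt{p_0})\cdot\frac{\sqrt{p_\epsilon}-\sqrt{p_0}}{\epsilon}.$$
The second factor converges in $L_2$ to $s\sqrt{p_0}/2$. The first is bounded in $L_2$ and converges in measure, so it converges weakly.

Choose a bounded vector function $b=\Pi b$ with $\mathbb E[\mu b^\top]=\Pi$. Define
$$\Pi+\epsilon\Delta_\epsilon=\mathbb E_\epsilon[Z^0b^\top],\qquad \epsilon v_\epsilon(f)=M_\epsilon(f)-(\Pi+\epsilon\Delta_\epsilon)M_0(f).$$
These satisfy the first two conditions in (1). They converge to $\Delta=\mathbb E[hb^\top]$ and $v(f)=\mathbb E[(h-\Delta\mu)f]$. Hence $Qv(f)=0$ for all bounded $f$, which means that $Qh=Q\Delta\mu$ almost surely.

For $f=1$, the third condition in (1) holds with $\delta_\epsilon=(\psi_\epsilon-\psi)/\epsilon$. Applying (2) to each limit point, and then (6), we get
$$\delta_\epsilon\to\ell^\top\mathbb Eh+\langle N,\Delta\rangle=\ell^\top\mathbb Eh+\mathbb E[w^\top Q\Delta\mu]=\mathbb E[w^\top h].$$
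Because $q$ is fixed along the path, $\mathbb E[s\mid X,J]=\mathbb E[s\mid X]$. Therefore $h=\mathbb E[Zs\mid X]$, and the limit equals $\mathbb E[\phi_ws]$.

*Step 5: Conclusion.* Suppose $g$ is differentiable. By Step 4 and Le Cam's third lemma, any estimator with influence function $\phi_w$, $w\in\mathcal W$, is regular. By Part (a) and Lemma 1, $\hat\psi$ is such an estimator under Assumption 3, which can always be met with the true $q$. Finally, $\phi_{w_\Sigma}$ is a gradient with variance $V^\star$. By Step 2 it has the least norm among gradients, so it is the efficient influence function. ∎

### C.4 Proof of Proposition 2

*Step 1: Almost every summary lies in an open stratum.* Here $U=\operatorname{range}(D_\Lambda\Theta)$ and $m=D_\Lambda\Theta e_1$. Let $r\le k$ be the largest rank of $D_\Lambda\Theta$. Let $\mathcal O$ be the open set, of full measure, on which this rank is $r$ and $m\ne0$.

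The map $\gamma:(\Lambda,\Theta)\mapsto g$ is rational and smooth on $\mathcal O$. Indeed, with $A=D_\Lambda\Theta(D_\Lambda\Theta)^\top$ and the polynomial $\chi(z)=z^{r-d}\det(zI-A)$, we have $\Pi=I-\chi(A)/\chi(0)$.

The image $\gamma(\mathcal O)$ consists of all summaries with $\operatorname{rank}\Pi=r$, $m\ne0$ and $\Psi_R(g)\ne\emptyset$. To obtain such a summary, take a basis of $U$ starting with $m$, pad it with zero columns, and apply $D_\Lambda^+$.

Stratify the image by (S2), so that identification is constant on strata and $F$ is $C^1$ on the identified strata. Strata of the top dimension $e$ are open in the image. By Sard's theorem, the Jacobian of $\gamma$ has rank at least $e$ somewhere. Its minors are rational, so this holds on a dense open set. The preimage of each lower-dimensional stratum thus has empty interior, and it is null by (S1).

It remains to treat an identified $g$ in a stratum $\mathcal S$ that is open in the image.

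*Step 2: Differentiability.* Let $(\ell_0,N_0)$ be the pair (10) for $F$ on $\mathcal S$. Take $\epsilon_i$-feasible triples converging to $(\Delta,v,\delta)$, and any $u\in U$ with $u^\top m=1$. Put
$$A_i=\Pi+\epsilon_i(\Delta_i+v_iu^\top).$$
Let $\Pi_i$ project onto the range of $A_i$, and put $g_i=(\Pi_i,A_im)$. By (1), $\psi+\epsilon_i\delta_i\in\Psi_R(g_i)$.

For large $i$, the matrix $A_i$ has rank $r$ and $g_i=g+O(\epsilon_i)$. So $g_i\in\mathcal S$ and $F(g_i)=\psi+\epsilon_i\delta_i$. From $\Pi_iA_i=A_i$ we get
$$\Pi^\perp(\Pi_i-\Pi)\Pi=\epsilon_i\Pi^\perp(\Delta+vu^\top)+o(\epsilon_i).$$
The expansion of $F$ now gives
$$\delta=\ell_0^\top(\Delta m+v)+\langle N_0,\Delta\rangle+v^\top N_0u .$$
The left side does not depend on $u$. Hence $v^\top N_0y=0$ for all $y\in U$ orthogonal to $m$.

Put $u_0=m/|m|^2$ and $N_1=N_0(I-u_0m^\top)$. Then $v^\top N_1=0$ for every occurring $v$, so $N_1=QN_1$. Thus (2) holds with the pair $(\ell_0+N_0u_0,\ N_1)$. ∎

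### C.5 Proofs of Proposition 3 and Corollary 1

**Proof of Proposition 3.** We have $\mathcal Y=\operatorname{col}\Lambda$, and both target treatments have $\operatorname{rank}\Lambda_{T_a}=R$. Proposition 1 gives identification.

*Step 1: A spectral map.* Let $K_0$ be positive semidefinite with range $U$, and let $K'$ be positive semidefinite and close to $K_0$. Choose one arm for each treatment–time combination that is run.

For each listed block $A\times T$, sum over $a\in A$ the principal submatrices of $K'$ indexed by $\{a\}\times T$. Take the projector onto all but the top $R$ eigenvectors of this sum, and pad it with zeros to size $|\mathcal T|$. Add these projectors over the blocks. Let $\Upsilon(K')$ project onto the bottom $R$ eigenvectors of the result.

At $K_0$ the block sums have ranges $U_{A,T}$, and the final matrix has kernel $\mathcal Y$. All the required eigenvalue gaps are therefore positive, and $\Upsilon$ is smooth near $K_0$. If $\operatorname{range}K'\subseteq L_{\Lambda'}$, each block sum has rank at least $R$ and range inside $\operatorname{col}\Lambda'_T$. Hence $\operatorname{col}\Lambda'=\operatorname{range}\Upsilon(K')$.

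*Step 2: The set $\mathcal C(g)$.* We claim that it consists of the triples
$$\Delta=(D_{\dot\Lambda}D^++DG)\Pi,\qquad v=Dz,\qquad \delta=c_{\dot\Lambda}^\top\bar\theta+c^\top(Gm+z), \tag{14}$$
with $\dot\Lambda$, $G$ and $z$ arbitrary. To obtain such a triple, take
$$\Lambda_\epsilon=\Lambda+\epsilon\dot\Lambda,\qquad \Pi+\epsilon\Delta_\epsilon=D_{\Lambda_\epsilon}(D^++\epsilon G)\Pi,\qquad v_\epsilon=D_{\Lambda_\epsilon}z,$$
and use the loading $(D^++\epsilon G)m+\epsilon z$ in the last condition of (1).

Conversely, take convergent $\epsilon_k$-feasible triples, and put $A_k=\Pi+\epsilon_k\Delta_k$. By Step 1 with $K_0=\Pi$, their factor matrices can be taken to be
$$\Lambda_k=\Upsilon(A_kA_k^\top)\Lambda=\Lambda+\epsilon_k\dot\Lambda+o(\epsilon_k).$$
The rank hypotheses imply that, near $\Lambda$, the matrix $D_{\Lambda'}$ has constant rank and has $c_{\Lambda'}$ in its row space. So $D_{\Lambda'}^+$ is smooth, and for some $G$ and $z$,
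$$D_{\Lambda_k}^+A_k=(D^++\epsilon_kG)\Pi+o(\epsilon_k),\qquad D_{\Lambda_k}^+v_k\to z .$$
Multiplying by $D_{\Lambda_k}$ gives the first two formulas in (14). The third follows from
$$\psi+\epsilon_k\delta_k=c_{\Lambda_k}^\top D_{\Lambda_k}^+(A_km+\epsilon_kv_k).$$
The formulas for $Q$ and $\mathcal D$ follow from (14), and substituting (14) into (4) gives (9).

*Step 3: Differentiability.* With $\ell=D^{+\top}c$, (14) gives
$$\delta-\ell^\top(\Delta m+v)=(c_{\dot\Lambda}-D_{\dot\Lambda}^\top\ell)^\top\bar\theta .$$
It suffices to show that this linear function of $\dot\Lambda$ vanishes when $QD_{\dot\Lambda}D^+\Pi=0$. In that case $\dot\Lambda_T\theta_a(X)\in\operatorname{col}\Lambda_T$ for each listed block and each $a\in A$. These loadings span $\mathbb R^R$, so $\operatorname{col}\dot\Lambda\subseteq\mathcal Y$. Thus $\dot\Lambda=\Lambda G_0$ for an $R\times R$ matrix $G_0$. The function then equals $(c-D^\top\ell)^\top(G_0\bar\theta_a)_a=0$.

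Conversely, every $\dot\Lambda=\Lambda G_0$ satisfies $QD_{\dot\Lambda}=0$. So $\dim\mathcal D=R(|\mathcal T|-R)$.

*Step 4: The estimator.* Let $\hat\Lambda$ be a basis of $\operatorname{range}\Upsilon(\hat K)$. Let $\tilde\Pi$ project onto the range of $D_{\hat\Lambda}D_{\hat\Lambda}^+\hat\Pi$, and put $\tilde m=\tilde\Pi\hat m$. These do not depend on the basis, so in the analysis we may take $\hat\Lambda=\Upsilon(\hat K)\Lambda$.

Smoothness gives $|\tilde g-g|=O_p(r_n)$. The hypotheses of the proposition hold for $(\tilde g,\hat\Lambda)$ with probability tending to one, so $\tilde g\in\mathcal G$ and $R(\tilde g)=R$. The explicit quadruple is consistent, because all the ranks involved are locally constant. Step 2 of Appendix C.2 gives (7) at $\tilde g$. These are the only properties of $\tilde g$ used in Appendix C.3. ∎

**Proof of Corollary 1.** (i) Each anchor estimator applies a smooth function $F_0$ to the doubly robust estimate of $m$. This function has the form
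$$F_0(m)=\tau^\top(A^\top WA)^{-1}A^\top Wy .$$
Here $\tau$ collects the target contrasts at the source times. The matrix $A$ collects the anchor means or contrasts at those times and has rank $R$. The vector $y$ collects them at $t^\star$, and $W$ is a positive definite weight matrix. Estimating $W$ has no first-order effect, since $y\in\operatorname{range}A$.

Consider any compatible pair whose mean $m'$ is near $m$. Its source-time factors are linearly independent, so $y'=A'\beta'$ and $\psi'=\tau'^\top\beta'=F_0(m')$ for some $\beta'$. Thus the TATE is identified, and
$$\delta=\nabla F_0(m)^\top(\Delta m+v)\quad\text{on }\mathcal C(g).$$
So the constant $w=\nabla F_0(m)$ lies in $\mathcal W$, and Lemma 1 gives the variance difference.

(ii) The block $\mathcal A_0\times\mathcal T$ is saturated, and Proposition 3 applies. Normalize $\Lambda_{s_r}=e_r$. The first constraint in (9) gives weights $\beta$ on $a^\star$, weights $-\beta$ on $b^\star$, and weights $h_a(X)(-\beta,1)$ on each anchor $a$.

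The second constraint follows from the first when $\dot\Lambda=\Lambda G_0$. So only perturbations of row $t^\star$ matter, and they require
$$\sum_{a\in\mathcal A_0}\mathbb E[h_a\theta_a]=\tau .$$
The variance of $\phi_w$ is the first term in the stated formula plus $\sum_a\mathbb E[\omega_ah_a^2]$. Under the constraint, this sum is minimized by $h_a=\theta_a^\top M^{-1}\tau/\omega_a$, with value $\tau^\top M^{-1}\tau$. ∎
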